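# Derandomising Browser Anonymity at a Sharp Logarithmic Price

Claude

*Autonomous unpublished manuscript*

**Abstract:** A channel from users to fingerprints is $1/k$-private if, under a uniform prior, no output lets a tracker guess the user with probability above $1/k$. We ask whether such a channel is anything more than a $k$-anonymous partition of the users drawn at random. We prove that, as $k\to\infty$, every $1/k$-private channel is *exactly* a convex combination of deterministic channels that are $(1-o(1))\,k/\ln k$-anonymous, and that the constant 1 is optimal. If each user may produce $r$ outputs, the best level is $(1\pm o(1))\rho k$, where $\rho\in(0,1)$ solves $1/\rho-1+\ln\rho=(\ln k)/r$. For a deterministic script, or for privacy against all scripts, browser randomisation can therefore be removed at this price while keeping feasibility constraints and expected usability. For a given probabilistic script this can fail completely. A randomised polynomial-time algorithm finds one feasible channel at the same anonymity level, without the usability guarantee, and improving its constant for $r=1$ is NP-hard.

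**Key-words:** privacy enforcement, browser fingerprinting, $k$-anonymity, derandomisation

## 1 Introduction

A browser can resist fingerprinting by presenting a configuration other than its own. Besson, Bielova and Jensen [4] formalise this defence as a channel that gives every user a distribution over configurations. They require *$t$-privacy*: no output of the script gives any identity a posterior probability above $t$. With $t=1/k$, they offer it as a probabilistic counterpart of $k$-anonymity [16]. They also note that some users cannot emulate some configurations, and add *feasibility constraints* to their linear program.

A randomised solution has two drawbacks. It may ask a user to maintain many configurations, and its guarantee concerns a single observation. A deterministic solution has neither drawback, but it may be less private.

**Example 1.** Each of three users can run two of three browsers, and the script outputs the browser name.

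| $R$ | Firefox | Chrome | Opera |
|---|---|---|---|
| $i_1$ | 1/2 | 0 | 1/2 |
| $i_2$ | 1/2 | 1/2 | 0 |
| $i_3$ | 0 | 1/2 | 1/2 |

This channel is $1/2$-private. No browser is available to all three users, so every deterministic choice leaves somebody alone.

### 1.1 $t$-privacy as randomised $k$-anonymity

Drawing a $k$-anonymous channel at random gives a $1/k$-private channel. Example 1 shows that not all $1/k$-private channels arise in this way. How far is the converse from being true, and how many configurations per user close the gap?

We show that the converse holds after dividing $k$ by $(1+o(1))\ln k$, whatever the numbers of users and outputs. The decomposition reproduces every entry of the channel, in the manner of the Birkhoff–von Neumann theorem. We also determine the whole trade-off between anonymity and the number $r$ of configurations per user. In the worst case, $\Theta(\log k)$ configurations are necessary and sufficient to retain a constant fraction of $k$.

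### 1.2 Attacker model and assumptions

We use the model of [4]. All sets are finite, the prior on identities is uniform, and the tracker knows the mechanism. Scripts are deterministic unless stated otherwise. Our results are asymptotic in $k$, and the constants in our error terms are too large to be useful at realistic values of $k$.

### 1.3 Organisation of the paper

Sections 2 and 3 fix the definitions. Section 4 states the decomposition and its optimality. Section 5 reduces the decomposition to a covering problem, and Section 6 treats algorithms. Section 7 discusses earlier work. All proofs are in the Appendix.

### 1.4 Contributions

- An exact decomposition of $1/k$-private channels, for large $k$, into private channels with at most $r$ outputs per user.
- A matching bound, to first order, for every $r$.
- An algorithm that attains this anonymity level under feasibility constraints, and a matching hardness result for $r=1$.
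- As a by-product, the optimal constant in the theorem of Alon and Wormald [2] on star factors of regular graphs.

## 2 Background on channels

A channel $C$ is a matrix with non-negative entries whose rows sum to 1. Its rows are indexed by a set $I$ of identities and its columns by outputs. Its *probability of guessing* is
$$\mathbb P(C)=\max_{i,o}\frac{C[i,o]}{\sum_j C[j,o]},$$
where zero columns are ignored. The channel is *$t$-private* if $\mathbb P(C)\le t$. A deterministic channel is *$k$-anonymous* if every output in use is produced by at least $k$ identities. This is the same as being $1/k$-private.

A randomisation $R$ maps identities to configurations, and a program $P$ maps configurations to outputs. The tracker observes the matrix product $R\otimes P$, and $\mathbb P(R\otimes P)\le\mathbb P(R)$ by [4, Theorem 2]. The *usability* of $R$ is $\sum_iR[i,s_i]$, where $s_i$ is the original configuration of $i$. A *feasibility constraint* requires $R[i,s]=0$ for a given pair $(i,s)$.

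## 3 Modeling the derandomisation problem

**Definition 1.** A channel is *$r$-sparse* if each row has at most $r$ non-zero entries. It is a *lottery* over a class of channels if it is a convex combination of members of that class.

The 1-sparse channels are the deterministic ones. Every channel drawn with positive probability in a lottery for $R$ satisfies the feasibility constraints that $R$ satisfies. The expected usability of the draw is that of $R$, so some draw is at least as usable as $R$.

**Example 2.** In the solution $R_2$ of [4, Fig. 8], three users keep Firefox, and two choose Firefox or Opera with equal probability. If those two share one coin, $R_2$ becomes a lottery over two 2-anonymous channels.

**Definition 2.** Let $h_r(x)=x-r-r\ln(x/r)$. Let $\Lambda>r$ be the solution of $h_r(\Lambda)=\ln k$, and put $\rho(k,r)=r/\Lambda$.

Thus $\Lambda$ is the Poisson mean at which the Chernoff bound for seeing at most $r$ points equals $1/k$. Some values are:

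| $r$ | $o(\ln k)$ | $\ln k$ | $10\ln k$ | $100\ln k$ |
|---|---|---|---|---|
| $\rho$ | $(1+o(1))\,r/\ln k$ | 0.32 | 0.66 | 0.87 |

## 4 Threshold-based privacy with few configurations

Throughout, $k_0$ is a large absolute constant, $k\ge k_0$ and $r\ge1$ are integers, and
$$\ell=\ln k,\qquad \varepsilon=10\sqrt{(\ln \ell)/\ell},\qquad k_r=(1-10\varepsilon)\,\rho(k,r)\,k .$$
In particular $k_1=(1-o(1))\,k/\ln k$.

**Theorem 1** (Decomposition)**.** *Every $1/k$-private channel is a lottery over $r$-sparse $1/k_r$-private channels. In particular, it is a lottery over deterministic $k_1$-anonymous channels.*

**Corollary 1.** *Let $R$ be a randomisation.*

1. *If $P$ is deterministic and $R\otimes P$ is $1/k$-private, then $R$ is a lottery over $r$-sparse channels $R'$ for which $R'\otimes P$ is $1/k_r$-private.*
2. *If $R$ itself is $1/k$-private, then it is a lottery over $r$-sparse channels that are $1/k_r$-private against every program, deterministic or probabilistic.*

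Suppose that a coordinator draws the lottery once, with $r=1$, and that each user keeps the configuration drawn. Two guarantees then hold together. A tracker who sees one output and does not know the draw faces exactly the original channel. A tracker who knows the draw, and observes everybody repeatedly, still finds every output shared by at least $k_1$ users.

The first part of the corollary needs $P$ to be deterministic.

**Example 3.** One user can choose among $s_1,\dots,s_M$, and $k-1$ others must keep $s_0$. The program outputs $j$ on $s_j$, and a uniform element of $\{1,\dots,M\}$ on $s_0$. A uniform choice by the first user gives $1/k$-privacy. Any feasible $r$-sparse choice gives that user a posterior of at least $M/(M+r(k-1))$ on some output, and this tends to 1 as $M$ grows.

The level $k_r$ is optimal to first order, even if we only keep the feasibility constraints.

**Theorem 2** (Optimality)**.** *Fix $\delta\in(0,1)$. For all sufficiently large $k$ and all $r\ge1$, there is a $1/k$-private channel $C$ such that every $r$-sparse channel $C'$ whose support lies in that of $C$ satisfies*
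$$\mathbb P(C')\ge\frac1{(1+\delta)\,\rho(k,r)\,k}.$$

## 5 Reduction to hypergraph covering

Our hypergraphs have vertex set $I$, and their edge set $E$ may contain repeated edges. We write $E(v)$ for the edges containing $v$. For $F\subseteq E$ we put $c_F(v)=|F\cap E(v)|$, and omit $F$ when it is clear.

**Lemma 1.** *Let $C$ be a rational $1/k$-private channel. There is a $k$-uniform $D$-regular hypergraph with $D\ge k$, whose edges are labelled by outputs, such that $C[v,o]$ is the fraction of $E(v)$ labelled $o$.*

We will *open* a set $F$ of edges and share each user among the open edges that contain it. Every user must lie in enough open edges. No open edge may overlap the others too much, or it would receive too few users. We measure overlap by a *kernel*, meaning a symmetric map $\kappa:E\times E\to[0,1]$ with $\sum_f\kappa(e,f)\le D$ for every $e$. The main example is $\kappa(e,f)=|e\cap f|/k$.

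**Theorem 3** (Balanced covers)**.** *Let $r\le\lceil\ell^2\rceil$. Take a $k$-uniform $D$-regular hypergraph with $D\ge k$, and a kernel $\kappa$. There are a random $F\subseteq E$ and random shares $a(v,e)$, zero unless $v\in e\in F$, such that always*

1. *$c(v)\ge r+1$ for every $v$;*
2. *$\sum_{f\in F}\kappa(e,f)\le(1+6\varepsilon)\Lambda$ for every $e\in F$;*
3. *$\sum_ea(v,e)=1$ for every $v$, and $|c(v)a(v,e)-1|\le\ell^{-20}$ for $v\in e\in F$.*

*Moreover, $\mathbb E\,a(v,e)=1/D$ whenever $v\in e$.*

The proof samples edges independently and conditions on covering and overlap constraints. Property 2 controls an average over each edge rather than the load of each vertex, which is what permits the sharp constant. Conditioning biases the equal shares $1/c(v)$ slightly. We remove the bias exactly by small transfers between pairs of open edges.

A *star factor* of a graph is a spanning forest whose components are stars. A different kernel gives the following result.

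**Corollary 2.** *As $d\to\infty$, every $d$-regular graph has a star factor in which every star has at least $(1-o(1))\,d/\ln d$ edges. The constant 1 is optimal.*

## 6 Enforcement algorithms

For a deterministic program and given feasibility constraints, the linear program of [4] finds a $1/k$-private solution whenever one exists. That solution can be rounded efficiently.

**Theorem 4.** *Given $k$, $r$ and a rational $1/k$-private channel $C$, a randomised algorithm finds in expected polynomial time an $r$-sparse $1/k_r$-private channel whose support lies in that of $C$.*

Thus, whenever a feasible $k$-anonymous channel exists, we can find a feasible $(1-o(1))\,k/\ln k$-anonymous one. This algorithm does not sample the lottery of Theorem 1, and we make no claim about its usability.

**Theorem 5.** *Fix $\delta>0$. Suppose that feasibility constraints admit a deterministic $k$-anonymous channel. It is NP-hard to find a feasible deterministic $(1+\delta)k/\ln k$-anonymous channel, even for the identity program and with $k$ above any fixed constant.*

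## 7 Related work and Discussion

### 7.1 Anonymity definitions

Besson et al. [4] compare $t$-privacy with $k$-anonymity informally. Their enforceability theorem does not involve feasibility constraints. Ikarashi et al. [12] study another probabilistic extension of $k$-anonymity. Carey et al. [6] show that $k$-anonymity is sufficient but not necessary for low re-identification risk. We know of no earlier decomposition of private channels into anonymous ones.

### 7.2 Covering and rounding

Lovász's bound on fractional covers [14] gives a cover of a regular $k$-uniform hypergraph whose edges receive $k/(1+\ln k)$ vertices *on average*. Anonymity requires such a bound for *every* edge used.

The closest result is that of Alon and Wormald [2]. They find stars with $d/(7\ln d)$ edges in $d$-regular graphs, by random sampling, the local lemma and Hall's theorem. We follow that outline. We add the optimal constant, arbitrary degrees, exact marginals and the dependence on $r$. For $r=1$, Theorem 2 is the familiar random gap instance for set cover.

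Feige et al. [9] obtain a sharp logarithmic constant from the local lemma for domatic partitions. Our induction adapts the proof of the lopsided local lemma [8], and controls the conditioned distribution in the spirit of [10]. Harris and Srinivasan [11] showed that packing constraints can be rounded at a cost governed by the column sums of the matrix. That idea lies behind our treatment of overlaps.

Exact decompositions of random allocations with quotas are studied in [5]. The condition "no user or at least $k$ users" is not of their kind, as it is not convex. Facility location with lower bounds has constant-factor approximations in metric spaces [1, 13], whereas our constraints have no metric structure.

## 8 Conclusions and further work

Up to a factor $(1+o(1))\ln k$, $1/k$-privacy is $k$-anonymity with a random partition. Under feasibility constraints, this factor is what randomisation can gain against a deterministic script, and logarithmically many configurations per user recover it up to a constant.

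We leave open whether the exact lottery can be sampled in polynomial time. We also do not know the true second-order term of $k_r$, or good bounds for small $k$.

## Appendix

### A Parameters

Put $r_0=\lceil\ell^2\rceil$. Since $\varepsilon-\ln(1+\varepsilon)\ge\varepsilon^2/3$, we have $h_{r_0}((1+\varepsilon)r_0)\ge\ell$, and so $\rho(k,r_0)\ge1/(1+\varepsilon)$. For Theorems 1 and 4 it therefore suffices to reach the level $(1-9\varepsilon)\rho k$ when $r\le r_0$. For larger $r$ we use $r_0$.

Outside Appendix D we assume $r\le r_0$. Put $\lambda=(1+\varepsilon)\Lambda$ and $\eta=\ell^{-30}$. Since $\Lambda$ increases with $r$,
$$\ell\le\Lambda\le\lambda\le2\ell^2,\qquad \varepsilon^2\Lambda\ge100\ln\ell .$$
Also $h_r(\lambda)-h_r(\Lambda)=\varepsilon\Lambda-r\ln(1+\varepsilon)\ge\varepsilon^2\Lambda/3$. By the Chernoff bound, a binomial variable $Y$ of mean at least $\lambda$ satisfies
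$$\Pr[Y\le r]\le e^{-h_r(\lambda)}\le\ell^{-33}/k.\tag{1}$$

### B Proof of Theorem 3

Put each edge in $F$ independently with probability $\lambda/D$. The probability of a given set $F$ is proportional to $p^{|F|}$, where $p=\lambda/(D-\lambda)$. Let $q=(1+\eta)p$. Since $D\ge k$,
$$q\le\eta,\qquad 1\le pD\le qD\le(1+2\eta)\lambda\le3\ell^2 .$$
A random edge set $F$ is *$q$-spread* if $\Pr[J\subseteq F]\le q^{|J|}$ for all $J\subseteq E$.

#### B.1 Balanced sets

The letter $m$ ranges over $1,2,4,\dots$. Define
$$N_m(e)=\Big\{f:\tfrac1{2m}<\kappa(e,f)\le\tfrac1m\Big\},\qquad X_m(e,G)=\sum_{f\in G\cap N_m(e)}\kappa(e,f).$$
Then $|N_m(e)|\le2mD$, and $f\in N_m(e)$ if and only if $e\in N_m(f)$. The pair $(e,m)$ is *overloaded in $G$* if
$$X_m(e,G)>(1+\varepsilon)\,q\,X_m(e,E)+\varepsilon\Lambda/\sqrt m.\tag{2}$$
A set $G$ is *balanced* if no pair $(e,m)$ with $e\in G$ is overloaded in $G$. Subsets of balanced sets are balanced. Summing over $m$ shows that a balanced set has property 2, because
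$$(1+\varepsilon)qD+3.42\,\varepsilon\Lambda\le(1+6\varepsilon)\Lambda .$$

An edge $f\in G$ is *blamed in $G$* if some pair $(e,m)$ with $e\in G\cap(\{f\}\cup N_m(f))$ is overloaded in $G$. An edge blamed in $G$ is blamed in every superset of $G$. We use the following fact.

> (∗) If $G$ is balanced and $G\cup T$ is not, then some $f\in T$ is blamed in $G\cup T$.

Indeed, take $(e,m)$ overloaded in $G\cup T$, with $e\in G\cup T$. If $e\in T$, take $f=e$. Otherwise $(e,m)$ is not overloaded in $G$, so $T$ contains some $f\in N_m(e)$.

**Lemma 2.** *Let $F$ be $q$-spread.*

*(a) If $|T|\le2$ and $f\in T$, then $\Pr[f\text{ is blamed in }F\cup T]\le\eta$.*

*(b) For every $f$, $\Pr[f\in F\text{ and }f\text{ is blamed in }F]\le q\eta$.*

*Proof.* Fix $(e,m)$ and sets $J,T$ with $|J\cup T|\le3$. Put $\theta=\varepsilon m$. For $g\in N_m(e)$ we have $\theta\kappa(e,g)\le\varepsilon$, so $e^{\theta\kappa(e,g)}\le1+(1+\varepsilon)\theta\kappa(e,g)$. Hence
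$$e^{\theta X_m(e,F\cup T)}\le e^{3\varepsilon}\prod_{g\in N_m(e)\setminus J}\big(1+(1+\varepsilon)\theta\kappa(e,g)\mathbf 1_{g\in F}\big).$$
Multiply by $\mathbf 1_{J\subseteq F}$, expand the product and use the spread property. The expectation is at most $2q^{|J|}\exp((1+\varepsilon)\theta qX_m(e,E))$. Markov's inequality gives
$$\Pr[J\subseteq F,\ (e,m)\text{ overloaded in }F\cup T]\le2q^{|J|}e^{-\varepsilon^2\Lambda\sqrt m}\le2q^{|J|}\ell^{-100\sqrt m}.\tag{3}$$
For (a), sum (3) over $m$ and $e\in\{f\}\cup N_m(f)$, with $J=\{e\}\setminus T$. The total is at most $\sum_m(4+4mqD)\ell^{-100\sqrt m}\le\eta$. For (b), take $T=\emptyset$ and $J=\{e,f\}$. The total is at most $q\sum_m(2+4mqD)\ell^{-100\sqrt m}\le q\eta$. □

#### B.2 Conditioning

For $Z\subseteq E$ and $W\subseteq I$, let $\mathcal G(Z,W)$ be the event that $F\setminus Z$ is balanced and $c_F(v)>r$ for all $v\in W$. Put $x=2\ell^{-33}/k$, so that $(1-x)^{-k}\le1+\eta$.

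**Lemma 3.** *Every $\mathcal G(Z,W)$ has positive probability. Conditionally on it:*

*(i) $F$ is $q$-spread;*

*(ii) $\Pr[c(v)\le r]\le x$ for every $v$.*

*Proof.* We use induction on $|W|$, for all $Z$ simultaneously. The empty edge set belongs to $\mathcal G(Z,\emptyset)$. For $W'\subseteq W$, applying (ii) to proper subsets of $W$ gives
$$\Pr[\mathcal G(Z,W)]\ge(1-x)^{|W\setminus W'|}\Pr[\mathcal G(Z,W')].\tag{4}$$
This proves positivity.

(i) Fix $J\subseteq E$, and let $W'$ consist of the vertices of $W$ that lie in no edge of $J$. The map $F\mapsto F\setminus J$ sends $\{F\in\mathcal G(Z,W):J\subseteq F\}$ injectively into $\mathcal G(Z,W')$. It divides probabilities by $p^{|J|}$. By (4), the conditional probability of $J\subseteq F$ is at most $p^{|J|}(1-x)^{-k|J|}\le q^{|J|}$.

(ii) Let $Z'=Z\cup E(v)$, so that $\mathcal G(Z,W)\subseteq\mathcal G(Z',W)$. If $F$ lies in the second event but not the first, then by (∗) some $f\in F\cap E(v)$ is blamed in $F$. By (i) for $(Z',W)$ and Lemma 2(b),
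$$\Pr[\mathcal G(Z,W)\mid\mathcal G(Z',W)]\ge1-Dq\eta\ge1/2 .$$
Once $F\setminus E(v)$ is fixed, $\mathcal G(Z',W)$ is an increasing event in $F\cap E(v)$. The event $c(v)\le r$ is decreasing and depends only on $F\cap E(v)$. Harris's inequality and (1) give
$$\Pr[c(v)\le r\mid\mathcal G(Z',W)]\le\Pr[c(v)\le r]\le x/2 .$$
Dividing by the preceding bound proves (ii). □

From now on, $F$ is conditioned on $\mathcal G=\mathcal G(\emptyset,I)$, and $\mathbb E$ refers to this law. Properties 1 and 2 hold.

#### B.3 Exact marginals

Let $|T|\le2$, and let $\varphi$ be a function from edge sets to $[0,1]$. With $\Pr$ denoting the unconditioned law,
$$\mathbb E[\mathbf 1_{T\subseteq F}\,\varphi(F\setminus T)]=\frac{p^{|T|}}{\Pr[\mathcal G]}\sum_{G\cap T=\emptyset,\ G\cup T\in\mathcal G}\Pr[G]\,\varphi(G).$$
The sum includes every $G\in\mathcal G$ that misses $T$ and for which $G\cup T$ is balanced. By Lemma 3(i), (∗) and Lemma 2(a), the remaining members of $\mathcal G$ have conditional probability at most $|T|(q+\eta)$. Therefore
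$$\mathbb E[\mathbf 1_{T\subseteq F}\,\varphi(F\setminus T)]\ge p^{|T|}\big(\mathbb E\varphi(F)-2|T|\eta\big).\tag{5}$$
When $T=\{e\}$, every $G$ in the sum belongs to $\mathcal G(\emptyset,I\setminus e)$. This event contains $\mathcal G$, and by (4) it has probability at most $(1+\eta)\Pr[\mathcal G]$. Therefore
$$\mathbb E[\mathbf 1_{e\in F}\,\varphi(F\setminus\{e\})]\le p\big(\mathbb E\varphi(F)+\eta\big).\tag{6}$$

Fix $v$ and write $c=c_F(v)$. For distinct $e,f\in E(v)$ put
$$Q(e)=\mathbb E[\mathbf 1_{e\in F}/c],\qquad K(e,f)=\mathbb E[\mathbf 1_{e,f\in F}/c^2].$$
Then $\sum_{e\in E(v)}Q(e)=1$. Apply (5) and (6) to $\varphi(G)=1/(c_G(v)+1)$, which does not depend on $e$. This gives $|Q(e)-Q(f)|\le3p\eta$. Next apply (5) to $\varphi(G)=(c_G(v)+2)^{-2}$. Since $\mathbb Ec\le qD$, Jensen's inequality gives
$$K(e,f)\ge p^2\big((qD+2)^{-2}-4\eta\big)\ge p^2/(17\ell^4).$$
Define the transfers
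$$\tau(e,f)=\frac{Q(f)-Q(e)}{D\,K(e,f)} .$$
They are antisymmetric, and $|\tau(e,f)|\le51\eta\ell^4/(pD)\le\ell^{-20}$. For $e\in F\cap E(v)$ set
$$a(v,e)=\frac1c+\frac1{c^2}\sum_{f\in F\cap E(v),\ f\ne e}\tau(e,f).$$
Antisymmetry and the bound on $\tau$ give property 3. Finally,
$$\mathbb E\,a(v,e)=Q(e)+\sum_{f\in E(v)}\frac{Q(f)-Q(e)}D=\frac1D .\qquad\square$$

### C Proofs of the decomposition results

**Proof of Lemma 1.** Let $y$ be a column of $C$ with sum $\sigma>0$. The vector $ky/\sigma$ lies in $[0,1]^I$ and has sum $k$. It is therefore a rational convex combination of indicator vectors of $k$-sets. Thus $y=\sum_ew_e\mathbf 1_e$ with rational $w_e\ge0$. Label these sets by the output of the column, and do this for all columns. The weights through each vertex sum to 1. Choose a common denominator $D\ge k$ and take $Dw_e$ copies of each set $e$. □

**Lemma 4** (Rounding)**.** *Let $F$ be a set of labelled edges and $k'\ge1$ an integer. Suppose that shares $a(v,e)\in[0,1/r]$, for $v\in e\in F$, satisfy $\sum_ea(v,e)=1$ for all $v$ and $r\sum_va(v,e)\ge k'$ for all $e\in F$. Then the channel*
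$$C_a[v,o]=\sum_{e\text{ labelled }o}a(v,e)$$
*is a lottery over $r$-sparse $1/k'$-private channels. One of them can be found by a flow computation.*

*Proof.* Consider the vectors $z$ indexed by the pairs $v\in e\in F$, with entries in $[0,1]$, sum $r$ at each vertex and sum at least $k'$ at each edge. These are bipartite degree constraints, so they define an integral polytope. The vector $ra$ is thus a convex combination of $0/1$ points $z$.

Each channel $C_{z/r}$ is $r$-sparse. If $n$ edges of $F$ have label $o$, then column $o$ has entries at most $n/r$ and sum at least $nk'/r$. □

**Proof of Theorem 1.** The $1/k$-private channels form a rational polytope, so we may assume that $C$ is rational. Apply Lemma 1, and then Theorem 3 with $\kappa(e,f)=|e\cap f|/k$. We obtain $\mathbb E\,C_a=C$.

Properties 1 and 3 give $a(v,e)\le(1+\ell^{-20})/(r+1)\le1/r$. For $e\in F$, Cauchy–Schwarz and property 2 give
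$$\sum_{v\in e}\frac1{c(v)}\ge\frac{k^2}{\sum_{v\in e}c(v)}=\frac{k}{\sum_{f\in F}\kappa(e,f)}\ge\frac{k}{(1+6\varepsilon)\Lambda}.\tag{7}$$
Hence $r\sum_va(v,e)\ge(1-7\varepsilon)\rho k$. Apply Lemma 4 to each outcome, with $k'=\lfloor(1-7\varepsilon)\rho k\rfloor\ge(1-8\varepsilon)\rho k$. □

**Proof of Corollary 1.** For part 1, draw $C'$ from the lottery for $C=R\otimes P$. For each non-zero entry $C'[i,o]$, choose one configuration $s$ with output $o$, with probability $R[i,s]/C[i,o]$. Set $R'[i,s]=C'[i,o]$, and let all other entries be zero. Then $R'$ is $r$-sparse, $R'\otimes P=C'$ and $\mathbb ER'=R$.

For part 2, apply Theorem 1 to $R$ and use $\mathbb P(R'\otimes P)\le\mathbb P(R')$. □

**Proof of Corollary 2.** Take the neighbourhoods $\Gamma(u)$ as edges, so that $k=D=d$. Take $r=1$ and the kernel
$$\kappa(\Gamma(u),\Gamma(w))=(1-\varepsilon)\,|\Gamma(u)\cap\Gamma(w)|/d+\varepsilon\,\mathbf 1_{u\sim w}.$$
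Fix an outcome of Theorem 3, and call $u$ a centre if $\Gamma(u)$ is open. Every vertex $v$ is adjacent to $c(v)\ge1$ centres. For a centre $u$, property 2 gives
$$c(u)\le2\Lambda/\varepsilon=o(d),\qquad\sum_{v\in\Gamma(u)}c(v)\le(1+o(1))\,d\ln d .$$
Split each non-centre equally among its adjacent centres. By Cauchy–Schwarz, $u$ receives at least $(d-c(u))^2/\sum_{v\in\Gamma(u)}c(v)\ge(1-o(1))\,d/\ln d$. Bipartite integrality turns this fractional assignment into the required star factor.

For optimality, the centres of a star factor form a dominating set. It is shown in [2, §2] that, for fixed $\beta<1$ and large $d$, a random $d$-regular graph on $n$ vertices has with high probability no dominating set of size $\beta n(\ln d)/d$. □

### D Proof of Theorem 2

If $\rho\ge1/(1+\delta)$, take $k$ identities and one output. Otherwise $\Lambda>(1+\delta)r$, and $\ell=\Lambda(1-\rho+\rho\ln\rho)$ gives $\Lambda=\mathcal O(\ell)$. In this proof, implied constants depend only on $\delta$.

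Put $\gamma=\delta/4$ and $\alpha=1/\ell$. Take $|I|=\lceil(1+\gamma)k\ell\rceil$ identities and $M=\lceil\ell^3\rceil$ outputs. *Allow* each pair $(i,o)$ independently with probability $\alpha$. By Chernoff bounds, with high probability every row has $(1\pm o(1))\alpha M$ allowed pairs and every column has $(1\pm o(1))\alpha|I|$. Let each row of $C$ be uniform on its allowed outputs. Then $\mathbb P(C)\le(1+o(1))/(\alpha|I|)\le1/k$.

Put $b=\lfloor(1-\gamma)\Lambda\ell/r\rfloor$, $n=rb$ and $\mu=\alpha n$. For large $k$ we have $n=\mathcal O(\ell^2)$, $n\le M$ and $r\le\mu\le(1-\gamma)\Lambda$. Monotonicity and convexity of $h_r$ on $[r,\infty)$ give
$$h_r(\mu)\le h_r((1-\gamma)\Lambda+\gamma r)\le(1-\gamma)\ell .$$

Fix a sequence of $n$ distinct outputs. Call an identity *late* if exactly $r$ of them are allowed for it and, for every $j\le r$, the $j$-th allowed one has position at least $jb$.

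We use the cycle lemma argument. Take a binary word of length $n$ with $r$ ones, and subtract $1/b$ from each letter, so that the total is zero. Rotate it to start just after a maximum of its partial sums. All partial sums become non-positive, so the $j$-th one has position at least $jb$. An identity is therefore late with probability at least $\Pr[\mathrm{Bin}(n,\alpha)=r]/n$.

The standard entropy bound gives $\Pr[\mathrm{Bin}(n,\alpha)=r]\ge e^{-\Delta}/(n+1)$, where
$$\Delta=r\ln\frac r\mu+(n-r)\ln\frac{1-r/n}{1-\alpha}\le r\ln\frac r\mu+\frac{\mu-r}{1-\alpha}\le(1-\gamma)\ell+\mathcal O(1).$$
So the probability that no identity is late is at most $\exp(-k^{\gamma/2})$. There are at most $M^n=\exp(\mathcal O(\ell^3))$ sequences. With high probability every sequence has a late identity, and we fix an outcome with all these properties.

Let $C'$ be $r$-sparse and supported on allowed pairs. Order its column maxima as $y_1\ge y_2\ge\cdots$. Each is at most $\mathbb P(C')$ times its column sum, so $\sum_jy_j\le\mathbb P(C')|I|$. Take an identity that is late for the first $n$ outputs in this order. Its row has at most $r$ non-zero entries, so
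$$1\le\sum_{j=1}^ry_{jb}\le\frac1b\sum_jy_j\le\frac{\mathbb P(C')|I|}{b}.$$
Finally, $|I|/b=(1+o(1))\frac{1+\gamma}{1-\gamma}\rho k\le(1+\delta)\rho k$. □

### E Proofs of the algorithmic results

We use three known results.

- **Beck–Fiala [3].** Real weights on the edges of a $k$-uniform hypergraph can be rounded up or down in polynomial time, changing each weighted degree by at most $k$.
- **Moser–Tardos [15].** Let bad events depend on independent variables. Suppose that weights $x(B)\in(0,1)$ satisfy $\Pr[B]\le x(B)\prod_{B'}(1-x(B'))$, where $B'$ ranges over the other events that share a variable with $B$. Then resampling avoids all bad events after at most $\sum_Bx(B)/(1-x(B))$ steps in expectation.
- **Dinur–Steurer [7].** For every $\beta<1$, approximating set cover on $n$ elements within $\beta\ln n$ is NP-hard.

**Proof of Theorem 4.** The weights $w_e$ in the proof of Lemma 1 can be computed with polynomially many $k$-sets, by Carathéodory's theorem. Round $k^3w$ by Beck–Fiala. This gives a hypergraph with degrees $k^3\pm k$.

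Keep each edge with probability $\ell^4/k^3$. A given degree leaves the interval $[D',D]=[\ell^4-\ell^3,\ell^4+\ell^3]$ with probability at most $2e^{-\ell^2/4}$. This event shares variables with at most $2k^4$ others. Moser–Tardos therefore finds a subhypergraph, with edge set $E$, whose degrees all lie in $[D',D]$.

Now open each edge of $E$ with probability $q=\lambda/D'$, and use $\kappa(e,f)=|e\cap f|/k$. There are two kinds of bad events.

- $A_v$ is the event $c(v)\le r$. By (1), its probability is at most $\ell^{-33}/k$. Give it weight $2\ell^{-33}/k$.
- $B_{e,m}$, for $e\in E$ and $m\le k$, is the event that $X_m(e,F)$ exceeds the right side of (2) by more than $\varepsilon$. The calculation for (3), with $J=T=\emptyset$, bounds its probability by $2\ell^{-100\sqrt m}e^{-\varepsilon^2m}$. Give it weight $\ell^{-50\sqrt m}$.

The events involving any one edge have total weight at most
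$$2\ell^{-33}+\sum_m2mD\,\ell^{-50\sqrt m}\le\ell^{-32}.$$
For an event on $n$ variables, the product in the Moser–Tardos condition is thus at least $\exp(-2n\ell^{-32})$. For $A_v$ we have $n\le D$, and the product is at least $1/2$. For $B_{e,m}$ we have $n\le2mD$, and it is at least $e^{-\varepsilon^2m}$. The condition holds, and we find an $F$ that avoids all bad events.

The classes $N_m(e)$ with $m>k$ are empty, and there are at most $2\ell$ others. Hence
$$\sum_{f\in F}\kappa(e,f)\le(1+\varepsilon)qD+3.42\,\varepsilon\Lambda+2\varepsilon\ell\le(1+8\varepsilon)\Lambda .$$
Take $a(v,e)=1/c(v)$. As in (7), Lemma 4 applies with $k'=\lfloor(1-8\varepsilon)\rho k\rfloor\ge(1-9\varepsilon)\rho k$. Each edge lies in the support of the column that labels it, so the resulting channel is supported within $C$. □

**Proof of Theorem 5.** Take a set cover instance with $n$ elements and optimum $K$. We try all values of $K$. Instances with bounded $n$, or with $K<2/\delta$, are solved by exhaustive search.

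The configurations are the sets. Each element is an identity that may use the sets containing it. Add $Kn$ identities that may use every set. Giving $n$ of these to each set of an optimal cover shows that a feasible $n$-anonymous channel exists.

A feasible $(1+\delta)n/\ln n$-anonymous channel uses at most
$$\frac{(K+1)\ln n}{1+\delta}\le\frac{1+\delta/2}{1+\delta}\,K\ln n$$
sets, and these cover all the elements. Finding such a channel is therefore NP-hard by [7]. □
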